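# Two-Sender Index Coding: An Exact Rate Formula and a Sharp Local-Chromatic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that two senders, each holding part of a set of messages, broadcast without noise to receivers that each want one distinct message and already know some others. Minimizing the total transmission length, with error-free decoding, is the two-sender unicast index coding (TSUIC) problem. Thapa, Ong, and Johnson bounded its optimal broadcast rate by adapting three schemes from single-sender unicast index coding (SSUIC). We show that every SSUIC code, linear or not, can be adapted at an explicit extra cost, and that the infimum of the resulting bounds is the optimal broadcast rate. From this multi-letter formula, we determine exactly which side-information patterns among the privately held messages guarantee that two senders are as good as one. We also strengthen the two-sender local-chromatic bound to the best possible function of four local color counts. On explicit problems, the new bound gains a factor of 3/2 over the partitioned local-chromatic bound and is strictly better than distributed composite coding.

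## I. Introduction

When the receivers of a broadcast already hold some of the messages, one coded symbol can serve several of them at once. Index coding, introduced by Birk and Kol [1], asks for the shortest such broadcast. For one sender, acyclic sub-digraphs give lower bounds [2], and the local-chromatic number gives an upper bound [3]. The optimal broadcast rate is determined by the largest independent sets of the confusion graphs [4], [5].

The messages may instead be stored at several senders, a setting first studied by Ong et al. [6]. Thapa, Ong, and Johnson [7] introduced TSUIC. They reduced it to SSUIC when one sender holds every message or when the senders share none, and they adapted the cycle-cover, clique-cover, and local-chromatic schemes. Their local-chromatic scheme forbids private messages of different senders from sharing a color. It also reserves a separate dimension for every color used on a private message, so its bound is only partly local.

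Later work has taken three directions. Thapa et al. [8] expressed the rate through a constrained coloring of the confusion graph. They and Arunachala et al. [9] reduced TSUIC to SSUIC for special interactions between the two private message classes and the common class, chiefly when the interactions are acyclic or all-or-nothing. Li et al. [10] described linear codes by rank minimization, although linear codes can be suboptimal even for one sender [11]. Finally, the random-coding schemes of [12], [13] were subsumed by the distributed composite coding of Liu et al. [14].

### A. Our contributions

We characterize the optimal broadcast rate of every TSUIC problem by the largest *rectangular* independent sets (Theorem 1). It follows that two senders gain nothing in this rate by overhearing each other, and that every SSUIC code extends to TSUIC at an explicit surcharge (Theorem 2). The characterization involves all message lengths, so it is not an algorithm. Its analogue for three senders is false.

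We then draw graph-theoretic consequences. The loss due to having two senders is at most a deletion parameter $\tau$ of the sub-digraph on the private messages (Theorem 3). The loss vanishes for every way of attaching common messages if and only if $\tau=0$ (Theorem 4). If the private messages of one sender induce an acyclic sub-digraph, then the problem reduces exactly to a single-sender problem with one extra receiver, whatever the interactions are (Theorem 5).

Lastly, we give a local-coloring scheme for any number of senders (Theorem 6). For two senders it removes both restrictions of [7] and implies the local-chromatic theorems there (Theorem 7). We prove that the bound is best possible in terms of its four parameters, and that it can be strictly better than the partitioned bound of [7] and the scheme of [14].

## II. Problem Setup and Definitions

A TSUIC problem consists of the following:

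- Messages $x_i\in\{0,1\}^t$ for $i\in V=\{1,\dots,N\}$.
- Senders $S_1$ and $S_2$, holding the messages indexed by $\mathcal M_1$ and $\mathcal M_2$, where $\mathcal M_1\cup\mathcal M_2=V$.
- For each $i\in V$, a receiver that wants $x_i$ and knows the messages indexed by $\mathcal H_i\subseteq V\setminus\{i\}$.

The *private* classes are $\mathcal P_1=\mathcal M_1\setminus\mathcal M_2$ and $\mathcal P_2=\mathcal M_2\setminus\mathcal M_1$. The *common* class is $\mathcal P_c=\mathcal M_1\cap\mathcal M_2$. We write a message tuple as $x=(u,w,v)$, with blocks indexed by $\mathcal P_1,\mathcal P_c,\mathcal P_2$ respectively. Logarithms are to base two.

**Definition 1 (Index code and optimal broadcast rate).** In a two-sender index code, $S_1$ broadcasts $\ell_1$ bits computed from $(u,w)$, and $S_2$ broadcasts $\ell_2$ bits computed from $(w,v)$. For every message tuple, each receiver must recover its message from these bits and its side information. The length of the code is $(\ell_1+\ell_2)/t$. The least length for $t$-bit messages is $\beta_t$, and the optimal broadcast rate is $\beta=\inf_t\beta_t$.

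### A. Graphical representation and independent sets

The side-information digraph $D$ has an arc $i\to j$ when $j\in\mathcal H_i$. We say that $i$ *misses* $j$ if $j\notin\mathcal H_i\cup\{i\}$; these pairs are the arcs of $\bar D$. As in [7], the sender-constraint graph $G_o$ joins every vertex of $\mathcal P_1$ to every vertex of $\mathcal P_2$. We write $\beta(D,G_o)$ for the two-sender rate, and $\beta(D)$ for the rate when one sender holds everything. The *private digraph* is the induced sub-digraph $F=D[\mathcal P_1\cup\mathcal P_2]$, together with its partition into $\mathcal P_1$ and $\mathcal P_2$.

**Definition 2 (Independent set).** Tuples $x,x'$ are *confusable* if, for some $i$, they agree on $\mathcal H_i$ and $x_i\ne x'_i$. A set of tuples is *independent* if no two of them are confusable.

An encoding is an index code exactly when the preimage of each codeword is independent. We often use the following form of the definition:

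$(\star)$ If two tuples are not confusable, then every vertex at which they differ has an out-neighbor at which they differ.

In particular, distinct tuples that agree outside an acyclic vertex set $T$ are confusable. This gives the bound $\beta(D)\ge|T|$ of [2].

**Definition 3 (Rectangular set).** The *slice* of a set $S$ of tuples at $w$ is $\{(u,v):(u,w,v)\in S\}$. The set $S$ is *rectangular* if every slice is a rectangle $A_w\times B_w$, possibly empty. Let $\alpha_t(D,G_o)$ be the largest size of a rectangular independent set.

## III. Results

For one sender, an independent set is turned into a code by covering all tuples with its translates [4], [5]. With two senders, neither one knows which translate contains the tuple. We therefore choose the translate in three stages, using the following standard covering argument.

**Lemma 1.** Let $n\ge1$ and $0\le k\le n$. Consider a nonempty family of at most $2^{n-k}$ subsets of $\{0,1\}^k$, each of size at least $m\ge1$. There is a list of shifts, indexed by $\lceil k-\log m+\log n\rceil$ bits, such that for every $y\in\{0,1\}^k$ and every set $A$ in the family, some listed $z$ satisfies $y\oplus z\in A$.

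*Proof:* Choose the shifts independently and uniformly. There are at least $n2^k/m$ of them, so a given pair $(y,A)$ fails with probability at most $e^{-n}$. There are at most $2^n$ pairs, and $2^ne^{-n}<1$. ∎

**Theorem 1.** For every TSUIC problem and every $t$,

$$0\le\beta_t(D,G_o)-\Big(N-\frac{\log\alpha_t(D,G_o)}{t}\Big)\le\frac{5\log(2Nt+2)}{t}.\tag{1}$$

Moreover,

$$\beta(D,G_o)=N-\sup_t\frac{\log\alpha_t(D,G_o)}{t}.\tag{2}$$

The optimal broadcast rate is unchanged if the senders hear each other and use any deterministic interactive protocol, with length measured in the worst case.

*Proof:* Put $n=Nt$. The tuples producing a given pair of codewords are described by one condition on $(u,w)$ and one on $(w,v)$. Hence they form a rectangular independent set. A code of length $\ell$ covers all $2^n$ tuples with at most $2^{\ell t}$ such sets, which proves the left inequality in (1).

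The same argument applies to interactive protocols. There the bits sent so far determine who speaks next and when to stop, so there are at most $2^{\ell t}$ transcripts. Consistency with a transcript is again a separate condition on each sender's messages.

For the right inequality, take a rectangular independent set $S$ of size $\alpha_t$, with slices $A_w\times B_w$. Group the nonempty slices by the pair $(\lfloor\log|A_w|\rfloor,\lfloor\log|B_w|\rfloor)$. There are at most $(n+1)^2$ groups. So for some pair $(a,b)$, the set $W$ of values of $w$ in that group satisfies

$$|W|\,2^{a+b}\ge\frac{\alpha_t}{4(n+1)^2}.$$

Apply Lemma 1 to the families $\{W\}$, $\{A_w\}_{w\in W}$, and $\{B_w\}_{w\in W}$, with $m=|W|$, $2^a$, and $2^b$ respectively. Encode $(u,w,v)$ as follows.

1. Both senders find the first shift $z_c$ in the first list for which $w'=w\oplus z_c\in W$. Sender $S_1$ broadcasts its index.
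2. Sender $S_1$ broadcasts the index of a shift $z_1$ in the second list with $u\oplus z_1\in A_{w'}$.
3. Sender $S_2$ broadcasts the index of a shift $z_2$ in the third list with $v\oplus z_2\in B_{w'}$.

The lists do not depend on the messages, so every receiver learns $z=(z_1,z_c,z_2)$. Since the slice at $w'$ is a rectangle, $x\oplus z\in S$. Translates of independent sets are independent, so every receiver can decode. The number of bits sent is at most

$$n-\log\big(|W|2^{a+b}\big)+3\log n+3\le n-\log\alpha_t+5\log(2n+2).$$

Finally, the Cartesian power $S^k$ is a rectangular independent set for $kt$-bit messages. Hence $\alpha_{kt}\ge\alpha_t^k$. Using (1) at length $kt$ and letting $k\to\infty$ gives $\beta(D,G_o)\le N-t^{-1}\log\alpha_t$ for every $t$. With the left inequality in (1), this proves (2). ∎

The next proposition shows that the analogue of (2) fails for three senders. It uses the construction of Ruzsa and Szemerédi [15].

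**Proposition 1.** There is a three-sender problem with $N=3$ and rate at least $3/2$ that has independent sets of size $2^{2t-o(t)}$, each defined by one condition on each sender's messages.

*Proof:* Let each receiver know the other two messages, and let each sender hold a different pair. The two senders holding $x_i$ must together send at least $t$ bits. Summing over $i$ gives the bound $3/2$.

Read the messages as integers and put $m=\lfloor(2^t-1)/3\rfloor$. By Behrend's theorem [16], some $B\subseteq\{1,\dots,m\}$ of size $m^{1-o(1)}$ has no nonconstant three-term arithmetic progression. Impose three conditions: (i) $1\le x_1\le m$ and $x_2-x_1\in B$; (ii) $x_3-x_2\in B$; (iii) $(x_3-x_1)/2\in B$. The solutions are exactly the $m|B|$ tuples $(a,a+b,a+2b)$ with $1\le a\le m$ and $b\in B$. Any two coordinates determine the third, so the set is independent. ∎

### A. An optimal extension of SSUIC codes to TSUIC

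**Definition 4 (Surcharge).** Let $\phi$ be a single-sender code for $D$ with $t$-bit messages and length $\ell(\phi)$. Let $\rho$ be the least integer such that every slice of every preimage $\phi^{-1}(y)$ is a union of at most $\rho$ rectangles. The *surcharge* of $\phi$ is $\kappa(\phi)=t^{-1}\log\rho$.

**Theorem 2.** For every TSUIC problem,

$$\beta(D,G_o)=\inf_\phi\,\big(\ell(\phi)+\kappa(\phi)\big),$$

where $\phi$ ranges over all single-sender codes for $D$, of all message lengths.

*Proof:* Some preimage of $\phi$ has at least $2^{(N-\ell(\phi))t}$ elements. In each of its slices, keep only the largest of the covering rectangles. This leaves a rectangular independent set of size at least $2^{(N-\ell(\phi)-\kappa(\phi))t}$. By (2), $\beta(D,G_o)\le\ell(\phi)+\kappa(\phi)$. Conversely, every two-sender code is a single-sender code with surcharge zero. ∎

### B. Cycles in the private digraph and equivalence to SSUIC

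A vertex *reaches a cycle* if a directed path, possibly of length zero, leads from it to a directed cycle.

**Definition 5.** Let $\tau(F)$ be the least size of a set $Z\subseteq V(F)$ such that, for some $s\in\{1,2\}$, no vertex of $\mathcal P_s\setminus Z$ reaches a cycle in $F-Z$.

**Theorem 3.** Every TSUIC problem satisfies

$$\beta(D)\le\beta(D,G_o)\le\beta(D)+\tau(F).$$

In particular, $\beta(D,G_o)=\beta(D)$ if every cycle of $D$ contains a common vertex.

*Proof:* One sender can simulate both, which gives the first inequality. For the second, take a smallest $Z$ as in Definition 5, say with $s=1$, and any single-sender code $\phi$. Split each slice of each preimage into at most $2^{t|Z|}$ pieces according to the messages in $Z$.

Two tuples in one piece differ only within $F-Z$. By $(\star)$, every vertex at which they differ reaches a cycle in $F-Z$. Thus they agree on $\mathcal P_1$, and the piece is a rectangle $\{u\}\times B$. Hence $\kappa(\phi)\le\tau(F)$, and Theorem 2 applies. ∎

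No weaker condition on $F$ than $\tau(F)=0$ guarantees that the two rates are equal.

**Theorem 4.** Fix a private digraph $F$. The equality $\beta(D,G_o)=\beta(D)$ holds for every TSUIC problem with private digraph $F$ if and only if $\tau(F)=0$.

*Proof:* Sufficiency follows from Theorem 3. Suppose that $\tau(F)>0$. Let $Q$ be the set of vertices that reach a cycle in $F$, and put $q=|Q|$. Both sets $Q_s=Q\cap\mathcal P_s$ are nonempty, and each vertex of $Q$ has an out-neighbor in $Q$.

Choose a spanning tree of the complete bipartite graph on $Q_1$ and $Q_2$. For each of its $q-1$ edges $e=ij$, add a common vertex $e$ that knows only $x_i$ and $x_j$. Let every vertex of $Q$ also know all common messages. This defines $D$.

A single sender can broadcast $x_e\oplus x_i\oplus x_j$ for each tree edge $e=ij$, and the messages of $V(F)\setminus Q$ uncoded. The common receivers decode directly. A receiver in $Q$ obtains the sum of any two messages of $Q$ by following the tree, and it knows one of these messages. Hence $\beta(D)\le N-q$.

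Now let $X$ be uniform on a largest rectangular independent set, let $W=X_{\mathcal P_c}$, and let $h$ denote entropy divided by $t$. Each $X_i$ is a function of $X_{\mathcal H_i}$, and $X_{Q_1},X_{Q_2}$ are independent given $W$. By $(\star)$, the coordinates in $V(F)\setminus Q$ are constant. Since $X_Q$ determines $W$, we have $h(X)=h(X_Q)=q-\delta$ for some $\delta\ge0$. It follows that $h(X_i\mid X_{Q\setminus\{i\}})\ge1-\delta$ for all $i\in Q$.

For $i\in Q_1$, let $W_i$ consist of the coordinates of $W$ on the tree edges at $i$. It is a function of $(X_i,X_{Q_2})$, and the rest of $W$ is a function of $X_{Q\setminus\{i\}}$. Therefore, given $X_{Q\setminus\{i\}}$, the variables $X_i$ and $W_i$ determine each other. Thus

$$h(X_i\mid W_i,X_{Q_2})=h(X_i\mid X_{Q_2})-h(W_i\mid X_{Q_2})\le1-h(W_i\mid X_{Q\setminus\{i\}})\le\delta.$$

Any one coordinate of $X_Q$ is determined by $W$ and the other coordinates. So

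$$h(X_{Q_1}\mid W)=h(X_{Q_1}\mid W,X_{Q_2})\le(|Q_1|-1)\delta,$$

and likewise for $Q_2$. As $h(W)\le q-1$, we get $q-\delta\le q-1+(q-2)\delta$, that is, $\delta\ge1/(q-1)$. This holds for every $t$, so (2) gives $\beta(D,G_o)\ge N-q+1/(q-1)>\beta(D)$. ∎

An exact reduction to one sender is still possible when $F$ has cycles, provided that none lies inside $\mathcal P_1$.

**Theorem 5.** Suppose that $D[\mathcal P_1]$ is acyclic. Let $D^+$ be the single-sender problem with the receivers of $D$ and one more receiver, which knows the messages in $\mathcal P_c$ and wants those in $\mathcal P_1$. Then $\beta(D,G_o)=\beta(D^+)$.

*Proof:* For a code for $D^+$, the codeword and $w$ determine $u$. Viewed as a code for $D$, it therefore has surcharge zero, and Theorem 2 gives $\beta(D,G_o)\le\beta(D^+)$.

Conversely, take a two-sender code, and a nonempty slice $A_w\times B_w$ of one of its preimages. If $A_w$ contained $u\ne u'$, then $(u,w,v)$ and $(u',w,v)$ would be confusable for $v\in B_w$, as they differ only on an acyclic set. So $|A_w|=1$, and the additional receiver can decode. ∎

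### C. Local chromatic number and its sharp two-sender extension

#### 1) The earlier local-chromatic bounds

Let $J:V\to\mathcal J$ be a proper coloring of $\bar D$, so that no vertex misses a vertex of its own color. Let $\mathcal C(i)$ consist of $J(i)$ and the colors of the vertices missed by $i$. For $I\subseteq\mathcal J$, define the *local count*

$$n(I)=\max_{i:\,J(i)\in I}|\mathcal C(i)\cap I|,$$

where an empty maximum is zero. This function is monotone, and $n(I)\le|I|$. Let $\mathcal J_s=J(\mathcal P_s)$ for $s=1,2$.

For one sender, $\beta(D)\le n(\mathcal J)$ [3]. For two senders, [7, Theorem 4] states that

$$\beta(D,G_o)\le\ell_{\mathsf{LC}}(D,G_o):=\min_{J:\ \mathcal J_1\cap\mathcal J_2=\emptyset}\max\{n(\mathcal J),|\mathcal J_o|\}.$$

Here $\mathcal J_o=\mathcal J_1\cup\mathcal J_2$ if both private classes are nonempty, and $\mathcal J_o=\emptyset$ otherwise. The partitioned bound $\ell_p$ of [7, Theorem 5] is the minimum, over partitions of $V$, of the sum of $\ell_{\mathsf{LC}}$ over the induced sub-problems.

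#### 2) A fully local bound

We first allow any number of senders, with message sets $\mathcal M_s$. A set $T$ of senders *covers* a color if every message of that color is held by some sender in $T$. The construction combines the color alignment of [3] with the relation between generic matrices and matchings [17]. A coded symbol may be sent as a sum of several transmissions, a device also used in [18].

**Theorem 6.** Consider any number of senders and any proper coloring of $\bar D$. Let $y_T\ge0$ be rational numbers, indexed by the nonempty sets of senders, such that

$$\sum_{T\text{ covers some color in }I}y_T\ \ge\ n(I)\qquad\text{for all }I\subseteq\mathcal J.\tag{3}$$

Then there is a linear index code of length $\sum_T|T|\,y_T$.

*Proof:* Let $q$ be a common denominator of the $y_T$. Let each message consist of $q$ symbols $x_{i,1},\dots,x_{i,q}$ of a large finite field of characteristic two. Take a set of coordinates of which $qy_T$ carry the label $T$, for each $T$. Let $E(c)$ be the set of coordinates whose label covers the color $c$.

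For each color $c$, take vectors $g_{c,1},\dots,g_{c,q}$ with distinct indeterminates on $E(c)$ and zeros elsewhere. If the field is large enough, we can assign values so that every minor that is a nonzero polynomial stays nonzero. Different matchings give different monomials. Hence a subfamily of these vectors is linearly independent whenever its members can be matched to distinct coordinates in their sets $E(c)$.

Fix a receiver $i$ of color $c$. We claim that no linear dependency among the vectors $g_{d,k}$ with $d\in\mathcal C(i)$ involves a vector of color $c$. Otherwise such a vector lies in a minimal dependent subfamily $Z$ of them. Let $I$ be the set of colors occurring in $Z$. Then $c\in I\subseteq\mathcal C(i)$, so $|I|\le n(I)$, and (3) gives

$$|Z|\le q|I|\le\Big|\bigcup_{d\in I}E(d)\Big|.$$

Every proper subfamily of $Z$ is linearly independent, so it also has at least as many available coordinates as members. By Hall's theorem, $Z$ can be matched. It is then linearly independent, a contradiction.

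Consider $Y=\sum_{i,k}x_{i,k}\,g_{J(i),k}$. A coordinate of $Y$ labeled $T$ involves only messages held by senders in $T$. Write it as a sum of $|T|$ terms, one computable by each of these senders, and broadcast the terms. This takes $q\sum_T|T|y_T$ symbols.

Receiver $i$ forms $Y$ and cancels the messages it knows, which include all other messages of color $c$. What remains is $\sum_kx_{i,k}g_{c,k}$ plus a combination of vectors with colors in $\mathcal C(i)\setminus\{c\}$. By the claim, this determines $x_i$. ∎

**Theorem 7.** For a TSUIC problem, let

$$\lambda(D,G_o)=\min_J\ \max\big\{\,n(\mathcal J)+n(\mathcal J_1\cap\mathcal J_2),\ \ n(\mathcal J_1)+n(\mathcal J_2)\,\big\},\tag{4}$$

where $J$ ranges over all proper colorings of $\bar D$. Then

$$\beta(D,G_o)\le\lambda(D,G_o)\le\ell_{\mathsf{LC}}(D,G_o),$$

and $\lambda$ is achieved by a scalar linear code over a large enough field. If $\lambda_p$ is the minimum, over partitions of $V$, of the sum of $\lambda$ over the parts, then $\beta(D,G_o)\le\lambda_p\le\ell_p$.

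*Proof:* Take an optimal $J$ and put $k=n(\mathcal J_1\cap\mathcal J_2)$. Choose integers $r_s\ge n(\mathcal J_s)\ge k$ with $r_1+r_2=\lambda$. Set $y_{\{1,2\}}=k$ and $y_{\{s\}}=r_s-k$.

The set $\{1,2\}$ covers all colors, $\{1\}$ covers those outside $\mathcal J_2$, and $\{2\}$ covers those outside $\mathcal J_1$. For nonempty $I$, the left side of (3) therefore equals

- $k$, if $I$ is contained in both $\mathcal J_1$ and $\mathcal J_2$;
- $r_s$, if $I$ is contained in $\mathcal J_s$ but not in the other set;
- $\lambda-k\ge n(\mathcal J)$, if $I$ is contained in neither.

By monotonicity, it is at least $n(I)$ in each case. Theorem 6, with $q=1$, gives a code of length $r_1+r_2=\lambda$.

Next let $J$ satisfy $\mathcal J_1\cap\mathcal J_2=\emptyset$. The first term in (4) is then $n(\mathcal J)$. The second is at most $|\mathcal J_o|$ if both private classes are nonempty, and at most $n(\mathcal J)$ otherwise. Hence $\lambda\le\ell_{\mathsf{LC}}$. Coding the parts of a partition separately proves the last assertion. ∎

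No smaller function of the four local counts is a valid bound.

**Proposition 2.** Let $n_0\ge1$ and $0\le k\le n_1,n_2\le n_0$ be integers. Consider all TSUIC problems that have a proper coloring with $n(\mathcal J)\le n_0$, $n(\mathcal J_s)\le n_s$ for $s=1,2$, and $n(\mathcal J_1\cap\mathcal J_2)\le k$. Their largest optimal broadcast rate is exactly $\max\{n_0+k,\ n_1+n_2\}$.

*Proof:* Theorem 7 gives the upper bound. For the lower bound, we use two problems.

The first has $k$ disjoint two-cycles, each with one vertex in each private class, and $n_0-k$ isolated common vertices. Give each component its own color. The second has $|\mathcal P_s|=n_s$ and no common vertex, and each receiver knows exactly the other private class. Give each vertex its own color. Both colorings satisfy the hypotheses.

In both problems, a common receiver knows nothing and neither private class contains an arc. So a rectangular independent set has at most one nonempty slice, and both sides of that slice are singletons. Thus $\alpha_t=1$ and $\beta(D,G_o)=N$, which is $n_0+k$ and $n_1+n_2$ respectively. ∎

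#### 3) Comparison with the partitioned local-chromatic approach

The following example uses shift graphs and an ordered form of the universal graphs for local coloring [19].

**Proposition 3.** Every TSUIC problem has $\ell_p\le\frac32\lambda$. There is a problem with $\beta(D,G_o)=\lambda=4$ and $\ell_p=6$.

*Proof:* Take $J$ attaining (4), say with $n(\mathcal J_2)\le n(\mathcal J_1)$. The partition $\{\mathcal M_1,\mathcal P_2\}$ gives $\ell_p\le n(\mathcal J)+n(\mathcal J_2)\le\frac32\lambda$.

Let $U_r(m)$ be the digraph on the $r$-subsets of $\{1,\dots,m\}$ in which $A$ misses $B$ exactly when $\min B\in A\setminus\{\min A\}$. Coloring each subset by its minimum is proper and has local count at most $r$. We need two further facts.

- For $m\ge2r-1$, each of the sets $\{j,\dots,j+r-1\}$, $1\le j\le r$, misses all later ones. They form an acyclic set, and they force local count at least $r$ in every proper coloring.
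- A proper coloring for $U_2(33)$ uses at least six colors. Indeed, for $a<b$, the color of $\{a,b\}$ occurs on no pair with minimum $b$. So the 33 sets of colors used on pairs with a given minimum are distinct, and $33>2^5$.

Let $\mathcal P_1$ and $\mathcal P_2$ be copies of $U_2(m)$, and let $\mathcal P_c$ be a copy of $U_4(m)$, with $m$ large. Each receiver also knows all messages in the other two classes. Three disjoint palettes give $\lambda\le4$, and the first fact gives $\beta(D,G_o)\ge4$.

Suppose that $\ell_p\le5$. An optimal partition then has at most five parts. By Ramsey's theorem, for large $m$ each of the three classes contains a copy of the corresponding $U_r(33)$ lying within one part.

The part containing the copy from $\mathcal P_1$ cannot meet $\mathcal P_2$, since it would have $|\mathcal J_o|\ge6$. So the two private copies lie in different parts, each of cost at least two. The part containing the common copy costs at least four, and it differs from one of these two parts. The total is at least six, a contradiction. ∎

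#### 4) Comparison with distributed composite coding

We recall the fractional scheme of [14, Theorem 2] for two senders. A *configuration* gives each receiver $i$ a set $\Gamma_i\subseteq\{1,2\}$ of senders and a decoding set $\Delta_i\subseteq V\setminus\mathcal H_i$. Each configuration has its own nonnegative variables:

- sender rates $C_1$ and $C_2$;
- message rates $R_i$, with $R_i=0$ if $i\notin\Delta_i$;
- a composite rate for every set $K$ contained in $\mathcal M_1$ or in $\mathcal M_2$.

Call $K$ *audible* at $i$ if $K\subseteq\mathcal M_s$ for some $s\in\Gamma_i$, and write $R(L)=\sum_{j\in L}R_j$. Each receiver $i$ imposes two constraints.

**(C1)** For $L\subseteq\Delta_i$, the audible sets $K\subseteq\Delta_i\cup\mathcal H_i$ that meet $L$ have total rate at least $R(L)$.

**(C2)** A family of audible sets, none contained in $\mathcal H_i$, has total rate at most $\sum_s C_s$. The sum is over those $s\in\Gamma_i$ for which $\mathcal M_s$ contains a member of the family.

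Let $\ell_{\mathsf{CC}}$ be the least total of $C_1+C_2$ over all configurations, subject to each $R_i$ totaling at least one. This is a finite linear program, so the minimum is attained. Our use of weak inequalities and possibly empty $\Gamma_i$ can only favor the scheme.

For colorings with $\mathcal J_1\cap\mathcal J_2=\emptyset$, a vanishing-error form of Theorem 7 can be extracted from this scheme by using the color classes as the sets $K$. The full theorem cannot.

**Proposition 4.** There is a TSUIC problem with 22 receivers for which $\beta(D,G_o)=\lambda=6<\ell_{\mathsf{CC}}$. Moreover, splitting it into single-sender sub-problems as in [7, Proposition 2] costs at least $7$, even with optimal codes for the parts.

*Proof:* Each private class has ten vertices, two of each of the types $a_0,a_1,a_2,b,d$. Indices are taken modulo three. Within its own class, a vertex misses all vertices of two types:

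| Type | Types missed |
|---|---|
| $a_j$ | $a_{j+1}$ and $b$ |
| $b$ | $d$ and $a_0$ |
| $d$ | $a_0$ and $a_1$ |

There are two common vertices, $z$ and $z'$. Vertex $z$ misses all twelve vertices of types $a_0,a_1,a_2$. Vertex $z'$ misses the vertices of types $b,d,a_0$ in $\mathcal P_2$, and every vertex of $\mathcal P_1$ misses $z'$. No other vertex is missed.

Give the four vertices of type $a_j$ one color, for each $j$. Use four more colors for the types $b,d$ in the two classes, and two more for $z,z'$. Then $n(\mathcal J)=4$, $n(\mathcal J_1)=n(\mathcal J_2)=3$, and $n(\mathcal J_1\cap\mathcal J_2)=2$. So $\lambda\le6$.

Within one private class, every triple of types

$$(a_j,a_{j+1},b),\qquad(d,a_0,a_1),\qquad\text{or}\qquad(b,d,a_0)\tag{5}$$

is acyclic. Fixing all messages outside such a triple shows that each sender must send $3t$ bits. Thus $\beta(D,G_o)=\lambda=6$.

Take $z'$ together with a triple of types $(b,d,a_0)$ from each private class. These seven vertices meet each $\mathcal M_s$ in an acyclic set. Applying the acyclic-set bound to each part proves the last assertion.

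It remains to rule out $\ell_{\mathsf{CC}}\le6$. Suppose that this holds, and fix a solution of total at most six.

*Step 1: Rates are uniform on each private class.* In a given configuration, let $\sigma(T)$ be the total rate of the sets $K$ that meet $T$. If $T\cap\mathcal H_i=\emptyset$, then the sets counted in (C1) for $L=T\cap\Delta_i$ avoid $T\setminus\Delta_i$. Hence

$$\sigma(T)\ge R(T\cap\Delta_i)+\sigma(T\setminus\Delta_i).\tag{6}$$

By induction, $\sigma(T)\ge R(T)$ for every acyclic $T$: discard the vertices of rate zero, and apply (6) at a sink $i$ of what remains.

If $i\in\mathcal P_s$ and $R_i>0$, then (C1) forces $s\in\Gamma_i$, and (C2) gives

$$\sigma(\mathcal P_s\setminus\mathcal H_i)\le C_s.\tag{7}$$

Using (7) at the same sink gives $R(T)\le C_s$ for every acyclic $T\subseteq\mathcal P_s$.

Sum this inequality over all configurations, for one triple (5) in each private class. The left sides total at least six and the right sides at most six. So $R(T)=C_s$ for every such triple in every configuration.

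Fix a configuration. Vertices of equal type in $\mathcal P_s$ must have equal rates. The first kind of triple in (5) gives the three types $a_j$ a common rate $r_s$. The first two kinds give $b$ and $d$ the rate $C_s-2r_s$. The third then gives $C_s=3r_s$. Thus every vertex of $\mathcal P_s$ has rate $r_s=C_s/3$.

*Step 2: Six disjoint families of sets.* Suppose that $r_s>0$ and that $i\in\mathcal P_s$ has type $a_j$. The set $T=\mathcal P_s\setminus\mathcal H_i$ consists of $i$ and two vertices of each of the types $a_{j+1}$ and $b$. Put $L=T\cap\Delta_i$, which contains $i$. By (6) and (7),

$$3r_s\ge|L|\,r_s+\sigma(T\setminus L).$$

If $|L|=2$, then $T\setminus L$ contains an acyclic pair. If $|L|=3$, then $T\setminus L$ is nonempty. In these cases, and also if $|L|\ge4$, the right side is at least $4r_s$. Therefore $L=\{i\}$.

Choose one vertex $i_{s,j}$ of each type $a_j$ in each $\mathcal P_s$. Let $\mathcal K_{s,j}$ be the family of sets $K$ that contain $i_{s,j}$ but not $i_{s,j+1}$. By (C1) and the preceding paragraph, its total rate is at least $r_s$; this is trivial if $r_s=0$. The six families are pairwise disjoint, because any two indices modulo three are consecutive and no $K$ meets both private classes.

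*Step 3: Receiver $z$ gets no rate.* Suppose that $R_z>0$. Take the sets counted in (C1) at $z$ for $L=\Delta_z$. Add the families $\mathcal K_{s,j}$ with $s\in\Gamma_z$ and $i_{s,j}\notin\Delta_z$. No set is counted twice, since these vertices $i_{s,j}$ lie outside $\Delta_z\cup\mathcal H_z$. All the sets are audible at $z$, and none is contained in $\mathcal H_z$.

Each $i_{s,j}$ with $s\in\Gamma_z$ contributes at least $r_s$, either through $R(\Delta_z)$ or through its family. The total rate is therefore at least

$$R_z+\sum_{s\in\Gamma_z}3r_s>\sum_{s\in\Gamma_z}C_s,$$

contrary to (C2). So $R_z=0$ in every configuration, whereas these rates must total at least one. Hence $\ell_{\mathsf{CC}}>6$. ∎
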